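# Semi-parametric regression: How many additive components does efficient estimation allow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive structure in the nonparametric part of a partially linear model lowers the variance bound for the linear coefficients. Yu, Mammen and Park (2011) attained this bound for symmetric errors and a fixed number $d$ of components. We determine how fast $d$ may grow. Let the additive function range over a Sobolev ball of order $s>1/2$ and radius $R$. For a broad class of designs, and errors with four moments, an efficient estimator exists if and only if $\sqrt n\,R\,(d/n)^s\to0$. For $s=2$ and components of bounded average size, this means $d=o(n^{3/5})$. The error density is unknown and may be asymmetric, and no sparsity is assumed. A second estimator needs no error moments at all and loses only a logarithmic factor in $d$. Both estimators evaluate the score at pairs of exchangeable residuals, so that the bias caused by fitting the additive part cancels exactly.

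## 1. Introduction

Additive modeling is most valuable when there are many covariates. It is therefore natural to ask whether the efficiency it brings to the parametric part of a semi-parametric model survives when their number is large. We show that it survives up to a polynomial number of covariates, and we find the point at which it stops.

We observe independent copies $(Y^i,X^i,Z^i)$, $1\le i\le n$, of $(Y,X,Z)\in\mathbb R\times\mathbb R^p\times[0,1]^d$, where
$$
Y=X^\top\beta+m(Z)+\epsilon,\qquad m(z)=m_0+m_1(z_1)+\cdots+m_d(z_d).\tag{1}
$$
The dimension $p$ and the error density $g$ are fixed. The number $d$, the parameters $\beta,m$ and the law of $(X,Z)$ may depend on $n$.

Yu, Mammen and Park [23] derived the information bound for $\beta$, and their Theorem 5 gives an estimator that attains it. They take $d$ fixed and $g$ symmetric, with more than $5/2$ moments. They also require two derivatives of $m$ and of the additive projection of $X$, smooth bivariate design densities, and exponential tails of $X-E(X|Z)$. Theorem 4 below removes the symmetry, the error moments, the exponential tails, and the differentiability of the projection and the design densities. It needs only smoothness $s>1/2$ of $m$, and it lets $d$ grow to within a logarithmic factor of the largest possible order. With four error moments and a different design condition, Theorem 1 identifies that order exactly.

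Adaptation to an unknown error density in linear regression is due to Bickel [1]. For a single nonparametric component, see Cuzick [7] and Schick [20]. Cheng, Zhou and Huang [4] allow smoothness above $1/2$ in an additive model with fixed $d$ that is specified by moment restrictions. Yu, Levine and Cheng [24] obtain minimax rates for large $d$ under sparsity. The usual $n^{-1/4}$ condition on nuisance estimators [5], with squared error of order $dn^{-4/5}$ for $s=2$, would permit only $d=o(n^{3/10})$.

Least squares tolerates very many regressors [3], but it is inefficient for non-Gaussian errors. Nonlinear scores develop a bias as the number $k$ of regressors grows [11, 16]. The jackknife handles $k$ up to about $n^{2/3}$ [15], and higher-order corrections reach further in other models [12, 18]. Our Theorem 2 gives full adaptation for every $k=o(n)$, without a leverage condition.

We borrow the device of adding permuted regressors from the tests of Wen, Wang and Wang [22] and Guan [9]; see also [13]. The step from a valid test to an efficient estimator rests on the variance bound in Lemma 4. Symmetrization by pairwise differences is classical [10], and Gaussian Poincaré inequalities were applied to M-estimators in [14].

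## 2. Semi-parametric efficiency with many components

Let $\mathcal H$ be the closure in $L_2$ of the sums of square integrable functions of single coordinates of $Z$, constants included. Let $\eta(Z)$ be the coordinatewise projection of $X$ onto $\mathcal H$, and put
$$
U=X-\eta(Z),\qquad \varphi=g'/g,\qquad I_g=E\varphi(\epsilon)^2 .
$$
To measure smoothness, fix $s>1/2$ and define
$$
\Phi(z)=\big(l^{-s}\cos(\pi lz_j),\ l^{-s}\sin(\pi lz_j)\big)_{j\le d,\ l\ge1},\qquad
|f|_s=\inf\{\|\theta\|:f=c+\langle\theta,\Phi\rangle,\ c\in\mathbb R\}.
$$
Extending each component periodically gives $|m|_s^2\le C\sum_j\|m_j\|^2_{H^s[0,1]}$. Throughout, $\|\cdot\|$ is the Euclidean, Frobenius or $\ell_2$ norm, and $C$ denotes constants that do not depend on $n$.

**Assumptions A.**

- **A1.** The error is independent of $(X,Z)$, $g$ is absolutely continuous, and $I_g<\infty$.
- **A2.** $|m|_s\le R$, where $R=R_n\ge1$.
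- **A3.** $E\|X\|^2<\infty$, the variables $\|U\|^2$ are uniformly integrable in $n$, and $EUU^\top$ converges to a positive definite matrix $\Sigma$.
- **A4.** There is a vector $\eta^*$ of additive functions with $E\|\eta(Z)-\eta^*(Z)\|^2\to0$ and $\max_l|\eta_l^*|_s=O(\sqrt nR)$.

The path $t\mapsto(\beta+t,\,m-t^\top\eta)$ has score $-U\varphi(\epsilon)$. This score is orthogonal to the scores for $m$ and for the design. Since $EU=0$, it is also orthogonal to the scores for $g$, whether or not $g$ is symmetric. The information is thus $I_g\Sigma$, as in Theorem 1 of [23], with the intercept now counted in $\mathcal H$. We call $\tilde\beta$ *efficient* along a sequence of models if
$$
\sqrt n(\tilde\beta-\beta)\Rightarrow N\big(0,(I_g\Sigma)^{-1}\big).
$$

Condition A4 says that one can follow this path approximately for a distance $n^{-1/2}$ while changing $|m|_s$ by $O(R)$. It holds automatically when the law of $(X,Z)$ is fixed, because smooth additive functions are dense in $\mathcal H$.

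We use either of two design conditions. The inequalities are to hold for all square integrable $h_j$.

**Assumptions B.**

- **B1.** $\operatorname{var}\sum_jh_j(Z_j)\le C\sum_j\operatorname{var}h_j(Z_j)$. Moreover, the $Z_j$ are conditionally independent given some latent variable $\zeta$, and $\operatorname{var}h_j(Z_j)\le C\,E\operatorname{var}(h_j(Z_j)|\zeta)$ for each $j$.
- **B2.** Each $Z_j$ has a density bounded below by $1/C$ on $[0,1]$, and $\sum_j\operatorname{var}h_j(Z_j)\le C\operatorname{var}\sum_jh_j(Z_j)$.

Condition B1 holds for independent coordinates. It also holds for Gaussian copulas whose correlation matrices have eigenvalues in a fixed interval $[\lambda,C]$, $\lambda>0$. To see this, write the Gaussian vector as $\zeta$ plus independent $N(0,\lambda I)$ noise and expand in Hermite polynomials.

Condition B2 holds in the setting of [23], where $d$ is fixed, the components are identifiable, and the bivariate densities are bounded above and below. There the form $\operatorname{var}\sum_jh_j$ on centered components is given by the identity plus a compact operator. Identifiability makes this operator injective, hence bounded below.

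The following heuristic locates the threshold. With $K$ terms per component, one fits $dK$ regressors and makes an approximation error of order $RK^{-s}$. Efficiency should require $dK=o(n)$ and $RK^{-s}=o(n^{-1/2})$. These requirements are compatible exactly when
$$
\rho_n=\sqrt n\,R\,(d/n)^s\to0.
$$

**Theorem 1.** *Fix $s>1/2$ and the sequences $d$ and $R$. Consider all sequences of models (1) that satisfy A1–A4, B1 and $E\epsilon^4<\infty$.*

1. *An estimator that is efficient along all of them exists if and only if $\rho_n\to0$.*
2. *If $\rho_n\to\infty$, no estimator is $\sqrt n$-consistent along all of them.*

*The negative statements remain true when $Z$ is known to be uniform and $\epsilon$ standard normal.*

The proof is in the Appendix. Components of bounded average squared norm correspond to $R^2\asymp d$. The condition then becomes
$$
d=o\big(n^{(2s-1)/(2s+1)}\big).
$$
For bounded $R$ it becomes $d=o(n^{1-1/(2s)})$. The threshold refers to the class above; additional smoothness of $\eta$ may permit larger $d$.

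## 3. Efficient estimation

### 3.1. Removing the additive part

Choose an integer $K$ such that
$$
\sqrt nRK^{-s}\to0,\qquad k:=dK=o(n).\tag{2}
$$
Let $\Gamma$ be the $n\times n$ Gram matrix of the vectors $\Phi(Z^i)-n^{-1}\sum_{i'}\Phi(Z^{i'})$. Let $V\subset\mathbb R^n$ be spanned by the constant vector $\mathbf 1$ and the eigenvectors of $\Gamma$ with eigenvalue above $nK^{-2s}$. Write $P$ for the projection onto $V$. In matrix expressions, we identify functions and random variables with their arrays of sample values.

**Lemma 1.** *For every design and every integer $K\ge1$:*

*(a) $\dim V\le CdK$;*

*(b) $\|(I-P)f\|\le\sqrt nK^{-s}|f|_s$ for every additive $f$;*

*(c) each $v\in V$ is the vector of values of some $c+\langle\theta,\Phi\rangle$ with $\|\theta\|\le K^s\|v\|/\sqrt n$.*

Put $W=(I-P)X$, with rows $W^i$, and let $V_X$ be spanned by $V$ and the columns of $X$. The next result shows that this projection preserves the information gained from additivity.

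**Proposition 1.** *Assume A3, A4 and (2). Suppose that either B1 holds, or B2 holds and $k\log n=o(n)$. Then $\|W-U\|^2=o_p(n)$.*

### 3.2. Estimating the score

Let $J=\lceil\log(n/k)\rceil$, so that $J\to\infty$ and $J^Ck/n\to0$ for every $C$. Define the truncated weights $b^i=W^i1(\|W^i\|\le J)$.

We estimate $\psi_0=-\varphi/I_g$ by score matching [6, 8]. Enumerate the non-negative rationals as $t_1,t_2,\ldots$, and let
$$
\Psi(e)=\big((1+t_l)^{-2}\cos(t_le),\ (1+t_l)^{-2}\sin(t_le)\big)_{l\le J}.
$$
Given preliminary residuals $\hat\epsilon^i$, put
$$
\hat A=\frac1n\sum_i\Psi(\hat\epsilon^i)\Psi(\hat\epsilon^i)^\top,\qquad
\hat\mu=\frac1n\sum_i\Psi'(\hat\epsilon^i),\qquad
\hat c=(\hat A+J^{-1}I)^{-1}\hat\mu ,
$$
and set $\hat I_g=\hat c^\top\hat\mu$ and $\hat\psi=\hat c^\top\Psi/\hat I_g$. An estimator is set to zero whenever an inverse in its definition does not exist.

### 3.3. Errors with four moments

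A Taylor expansion suggests that a score evaluated at the $i$th least squares residual has a bias proportional to the $i$th leverage. These biases cancel for odd scores and symmetric errors. In general their weighted sum can be of order $k$, which is much larger than $\sqrt n$ near the threshold. We therefore compare residuals that have exactly the same distribution.

Read observation indices modulo $n$, and define the reflections $(\Pi_tv)^i=v^{t-i}$. Let $\xi_t$ be the least squares residual of $Y$ on $V_X+\Pi_tV_X$. This space is invariant under $\Pi_t$. Hence, if the regression vector lies in $V_X$, the residuals $\xi_t^i$ and $\xi_t^{t-i}$ are exchangeable. Define
$$
T(\psi)=\frac1n\sum_{t=1}^n\sum_{i=1}^n(b^i-b^{t-i})\psi(\xi_t^i),\qquad
\tilde\beta=(W^\top W)^{-1}\{W^\top Y+T(\hat\psi-\mathrm{id})\}.\tag{3}
$$
Here $\mathrm{id}(e)=e$, and $\hat\psi$ is computed from the least squares residuals of $Y$ on $V_X$.

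We first state the result for a general linear model.

**Theorem 2.** *Let $Y=X\beta+v+\epsilon$, where $X$ is a non-random $n\times p$ matrix and $v$ lies in a non-random subspace $V\ni\mathbf 1$. Assume $\dim V\le Ck$ and $1\le k=o(n)$. Let the errors be independent with a common density as in A1, and let $E\epsilon^4<\infty$. Suppose that*
$$
n^{-1}W^\top W\to\Sigma>0,\qquad \|b-W\|^2=o(n).\tag{4}
$$
*Then the estimator (3) satisfies*
$$
\sqrt n(\tilde\beta-\beta)=\Sigma^{-1}n^{-1/2}\sum_iW^i\psi_0(\epsilon^i)+o_p(1)\Rightarrow N\big(0,(I_g\Sigma)^{-1}\big).\tag{5}
$$

The second condition in (4) holds whenever the empirical distributions of the $\|W^i\|^2$ are uniformly integrable.

**Theorem 3.** *In model (1), assume A1, A2, $E\epsilon^4<\infty$ and the conditions of Proposition 1. Then the estimator (3) satisfies*
$$
\sqrt n(\tilde\beta-\beta)=-(I_g\Sigma)^{-1}n^{-1/2}\sum_iU^i\varphi(\epsilon^i)+o_p(1).\tag{6}
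$$
*In particular, it is efficient. Moreover, $\hat I_gW^\top W/n\to I_g\Sigma$ in probability.*

### 3.4. Errors without moments

For heavy tails we replace least squares by robust fits to pairwise differences. Discard at most five observations so that $6$ divides $n$. Divide the indices into three consecutive folds $S_1,S_2,S_3$ of equal size, and divide each fold into consecutive pairs.

Write $[x]_M=\max\{-M,\min(x,M)\}$, and let $H$ be the Huber loss with $H'(x)=[x]_2$. Put $L=\{v\in V_X:v\perp\mathbf 1\}$. Let $\hat v_\ell$ minimize
$$
\sum_{(i,i')}H(Y^i-Y^{i'}+\nu^{ii'}-v^i+v^{i'})
$$
over $v\in L$. The $\nu^{ii'}$ are independent standard normal variables generated by the statistician. The sum runs over the pairs in $S_\ell$ with $\max(\|W^i\|^2,\|W^{i'}\|^2)\le k$, which we call *retained*.

Compute $\hat\psi$ from the residuals $Y-\hat v_1$. With fold indices read modulo 3, put
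$$
T_\ell(\psi)=\frac3n\sum_{i,i'\in S_\ell}(b^i-b^{i'})\,
\psi\Big(Y^i-\frac{\hat v^i_{\ell+1}+\hat v^{i'}_{\ell+1}}2-\frac{\hat v^i_{\ell+2}-\hat v^{i'}_{\ell+2}}2\Big),
$$
$$
\tilde\beta=(W^\top W)^{-1}\sum_{\ell=1}^3\{W^\top\hat v_\ell/3+T_\ell(\hat\psi)\}.\tag{7}
$$
One fit estimates the sum of two regression values, and an independent fit estimates their difference. The error of the second fit is symmetric, and this takes the place of the reflections in (3).

**Theorem 4.** *Assume A1–A4, B2, (2) and $k\log n=o(n)$. Then the conclusions of Theorem 3 hold for the estimator (7), with no moment condition on $\epsilon$.*

A suitable $K$ exists whenever $\rho_n(\log n)^s\to0$. For $s=2$ and $R^2\asymp d$, this allows $d=o(n^{3/5}/(\log n)^{4/5})$. The setting of Theorem 5 in [23] is covered by $s=2$, constant $R$ and, for example, $K=\lceil\sqrt n\rceil$. We do not know whether the logarithm is necessary under the conditions of Theorem 4.

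## Appendix

We use symmetrization, Sauer's lemma, the Efron–Stein inequality, and the Gaussian Poincaré and concentration inequalities in their standard forms [2]. Sample averages are denoted by $E_n$.

### A.1. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Write $\Gamma=\bar\Phi\bar\Phi^\top$, where the rows of $\bar\Phi$ are the centered feature vectors. The frequencies $l\le K$ contribute to $\Gamma$ a matrix of rank at most $2dK$. The others contribute a non-negative definite matrix with trace at most $ndK^{1-2s}/(2s-1)$. By Weyl's inequality, at most $2dK+dK/(2s-1)$ eigenvalues exceed $nK^{-2s}$. This gives (a).

The vector of values of $c+\langle\theta,\Phi\rangle$ is a constant vector plus $\bar\Phi\theta$. Parts (b) and (c) therefore follow from the singular value decomposition of $\bar\Phi$. ∎

Under B1 we need to truncate additive functions without losing additivity.

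**Lemma 2.** *Assume B1. There are constants $\delta_0>0$ and $C$ with the following property. If $f=\sum_jf_j$ and $\delta=E\min(f(Z)^2,1)\le\delta_0$, then some additive $f^*$ with bounded components satisfies*
$$
Ef^*(Z)^2+\Pr\{f^*(Z)\ne f(Z)\}\le C\delta .
$$

*Proof.* Fix $t\in[0,1]$, and write $\mathrm i$ for the imaginary unit. Put
$$
\omega=\sum_j\operatorname{var}e^{\mathrm itf_j},\qquad D_j=\operatorname{var}(e^{\mathrm itf_j}|\zeta),\qquad D=\sum_jD_j .
$$
By B1, $\omega/C\le ED\le\omega$. The functions $h_j=|e^{\mathrm itf_j}-Ee^{\mathrm itf_j}|^2$ are at most 4, and $D\le E(\sum_jh_j|\zeta)$. Hence B1 also gives $ED^2\le\omega^2+4C\omega$. By conditional independence and the Cauchy–Schwarz inequality, for $\omega>0$,
$$
4\delta\ge E\operatorname{var}(e^{\mathrm itf}|\zeta)=E\Big\{1-\prod_j(1-D_j)\Big\}\ge E\frac D{1+D}\ge\frac{(ED)^2}{ED+ED^2}\ge\frac{\omega}{C^2(1+4C+\omega)} .
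$$
Thus $\omega\le C\delta$ if $\delta_0$ is small enough.

Let $f_j'$ be an independent copy of $f_j(Z_j)$, so that $\operatorname{var}e^{\mathrm itf_j}=E\{1-\cos t(f_j-f_j')\}$. Since $\int_0^1(1-\cos tx)\,dt\ge\min(x^2,1)/7$, there are constants $c_j$ with
$$
\sum_jE\min\{(f_j-c_j)^2,1\}\le C\delta .
$$
Take $f^*=\sum_j\{c_j+(f_j-c_j)1(|f_j-c_j|\le1)\}$. Then $\Pr(f^*\ne f)\le C\delta$, and $\operatorname{var}f^*\le C\delta$ by B1. Finally,
$$
\min\{(Ef^*)^2,1\}\le2E\min(f^{*2},1)+2\operatorname{var}f^*\le C\delta,
$$
which bounds $(Ef^*)^2$ once $C\delta_0<1$. ∎

**Proof of Proposition 1.** We have $W-U=(I-P)\eta-PU$. The first term is $o_p(\sqrt n)$ by A4, (2) and Lemma 1(b). It remains to prove $\|PU\|=o_p(\sqrt n)$, and we may take $p=1$.

*The case B1.* Let $\mathcal F=\{f:|f|_s\le K^s\}$. Fix $M$, let $\chi$ be $[\cdot]_M$ or $[\cdot]_M^2$, and let $w$ be $U$ or $1$. We first show that
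$$
\sup_{f\in\mathcal F}|(E_n-E)\,w\chi(f)|=o_p(1).\tag{8}
$$
After symmetrization, we must bound $\sup_f|n^{-1}\sum_i\sigma_iw^i\chi(f(Z^i))|$, where the $\sigma_i$ are independent random signs.

Choose $K'$ with $K'/K\to\infty$ and $dK'=o(n)$, and let $V'$ be the corresponding space. By Lemma 1(b), replacing $f$ by its projection $v\in V'$ changes the expected supremum by $o(1)$. Now
$$
\chi(v^i)=\chi(-M)+\int_{-M}^M\chi'(t)1(v^i>t)\,dt .
$$
Since $\mathbf 1\in V'$ and $\dim V'=o(n)$, Sauer's lemma shows that there are only $e^{o(n)}$ sets of the form $\{i:v^i>t\}$. The maximal inequality for finitely many Rademacher sums bounds the conditional expected supremum by $o(1)\|w\|/\sqrt n$. This proves (8).

If $PU\ne0$, Lemma 1(c) provides $\hat f\in\mathcal F$ with $E_n\hat f^2=1$ and $E_nU\hat f=\|PU\|/\sqrt n$. At most a fraction $M^{-2}$ of the sample has $|\hat f|>M$. By the Cauchy–Schwarz inequality and A3, $E_nU(\hat f-[\hat f]_M)$ tends to zero in probability as $n\to\infty$ and then $M\to\infty$.

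In the next expectations, $\hat f$ is held fixed. By (8), $E_nU[\hat f]_M=EU[\hat f]_M+o_p(1)$, and $E[\hat f]_M^2\le2$ with probability tending to one. For large $M$, apply Lemma 2 to $\hat f/M$. It gives $f^*\in\mathcal H$ such that $[\hat f]_M-f^*$ has $L_2$ norm at most $C$ and vanishes outside an event $A$ of probability at most $CM^{-2}$. Since $EUf^*=0$,
$$
|EU[\hat f]_M|\le C(EU^21_A)^{1/2}.
$$
By A3 this tends to zero as $M\to\infty$, uniformly in $n$.

*The case B2.* Give the pairs $(c,\theta)$, which represent $f=c+\langle\theta,\Phi\rangle$, the Hilbert norm
$$
\|f\|_*^2=Ef(Z)^2+K^{-2s}\|\theta\|^2 .
$$
The Sobolev interpolation inequality on $[0,1]$ gives $\|h\|_\infty^2\le CK(\|h\|_{L_2}^2+K^{-2s}\|h\|_{H^s}^2)$. Apply it to the centered components of $f$, and use B2 and the Cauchy–Schwarz inequality. This yields
$$
\sup_zf(z)^2\le Ck\|f\|_*^2.\tag{9}
$$
Thus evaluation at $z$ is represented by an element $e_z$ with $\|e_z\|_*^2\le Ck$.

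We use Lemma 1 of Oliveira [17] and the remark following it. Take $n$ i.i.d. elements of a separable Hilbert space, with squared norms at most $\Lambda$ and second moment operator of norm at most one. Then the empirical second moment operator deviates from its mean by $t$ or more, in operator norm, with probability at most $(2n)^2\exp\{-nt^2/(16\Lambda+8\Lambda t)\}$.

Since $k\log n=o(n)$, it follows that, uniformly in $f$,
$$
E_nf^2=Ef^2+o_p(1)\|f\|_*^2.\tag{10}
$$
Consequently, with probability tending to one, the representatives in Lemma 1(c) satisfy
$$
\|f\|_*^2\le3\|v\|^2/n\qquad\text{for all }v\in V.\tag{11}
$$
The elements $U^ie_{Z^i}$ have mean zero. For any non-random set $S$ of indices, we therefore have $E\|n^{-1}\sum_{i\in S}U^ie_{Z^i}\|_*^2\le Ck/n$. Together with (11), this gives
$$
\|P(U1_S)\|=o_p(\sqrt n),\tag{12}
$$
where $U1_S$ has its rows outside $S$ set to zero. Take $S=\{1,\ldots,n\}$. ∎

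### A.2. A step common to both estimators

**Lemma 3.** *Let $W$ be non-random, satisfy (4), and have $\sum_iW^i=0$. Assume A1, $1\le k=o(n)$ and $\|\hat\epsilon-\epsilon\|^2=O_p(k)$. Then $\hat I_g\to I_g$ in probability. Moreover, there are non-random functions $\psi_n$ with the following properties.*

*(a) $E\psi_n'(\epsilon)=1$, $E(\psi_n-\psi_0)^2(\epsilon)\to0$, and $\psi_n,\psi_n',\psi_n''$ are bounded by $CJ^2$.*

*(b) Let $\tilde\beta=\check\beta+(W^\top W)^{-1}T(\hat\psi)$, where $T$ is linear and $E\|T(\Psi_l)\|^2\le CJ^2n$ for each coordinate $\Psi_l$ of $\Psi$. Suppose that*
$$
W^\top W(\check\beta-\beta)+T(\psi_n)=\sum_ia^i\psi_n(\epsilon^i)+o_p(\sqrt n)\tag{13}
$$
*for non-random $a^i$ with $\sum_ia^i=0$ and $\|a-W\|^2=o(n)$. Then (5) holds.*

*Proof.* Put $A=E\Psi(\epsilon)\Psi(\epsilon)^\top$, $\mu=E\Psi'(\epsilon)$ and $c=(A+J^{-1}I)^{-1}\mu$. Integration by parts gives $\mu=-E\Psi(\epsilon)\varphi(\epsilon)$. Hence $c$ minimizes
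$$
E(c^\top\Psi+\varphi)^2(\epsilon)+\|c\|^2/J .
$$
By uniqueness of Fourier transforms, trigonometric polynomials with rational frequencies are dense in $L_2(g)$. The minimum therefore tends to zero, and $c^\top\mu\to I_g$. Since $\|c\|\le J^{3/2}$, the function $\psi_n=c^\top\Psi/(c^\top\mu)$ satisfies (a) for large $n$.

The entries of $\Psi\Psi^\top$ and $\Psi'$ are uniformly bounded and Lipschitz. Thus $\|\hat A-A\|+\|\hat\mu-\mu\|=O_p(J\sqrt{k/n})$. The ridge inverses have operator norm at most $J$. It follows that $\hat I_g-c^\top\mu$, and the difference between the coefficient vectors of $\hat\psi$ and $\psi_n$, are both $O_p(J^C\sqrt{k/n})$. In particular,
$$
T(\hat\psi)-T(\psi_n)=O_p(J^C\sqrt k)=o_p(\sqrt n).
$$

Both $a$ and $W$ have zero column sums. Hence $\sum_i\{a^i\psi_n(\epsilon^i)-W^i\psi_0(\epsilon^i)\}$ has mean zero, and its variance is $o(n)$ by (a). This proves the expansion in (5). The normal limit follows from Lindeberg's theorem, because (4) implies $\max_i\|W^i\|^2\le J^2+o(n)=o(n)$. ∎

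### A.3. Proofs of Theorems 2 and 3

**Lemma 4.** *Let $\epsilon_1,\ldots,\epsilon_n$ be i.i.d. with mean zero and finite fourth moment. Let $Q$ be an orthogonal projection of rank $q$ that commutes with a permutation matrix $\Pi$. Let $a\in[-1,1]^n$ satisfy $\Pi a=-a$, and let $\psi$ be twice continuously differentiable with $|\psi'|,|\psi''|\le1$. Then*
$$
r(\epsilon)=\sum_ia_i\{\psi(\epsilon_i-(Q\epsilon)_i)-\psi(\epsilon_i)\}
$$
*satisfies*
$$
Er(\epsilon)^2\le C\big[q+n\{E\psi'(\epsilon_1)\}^2\big],
$$
*where $C$ depends only on $E\epsilon_1^4$.*

*Proof.* We have $r(\Pi\epsilon)=-r(\epsilon)$, so $Er(\epsilon)=0$. It suffices to bound the variance.

Put $N=Q\epsilon$ and $u_i=a_i\psi'(\epsilon_i-N_i)$. Then
$$
\partial_jr=a_j\{\psi'(\epsilon_j-N_j)-\psi'(\epsilon_j)\}-(Qu)_j,\qquad |\partial_jr|\le D_j:=|N_j|+|(Qu)_j| .
$$
As a function of $\epsilon_j$, the quantity $D_j$ is $3Q_{jj}$-Lipschitz. Indeed, $\partial_jN_j=Q_{jj}$ and
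$$
|\partial_j(Qu)_j|\le\sum_i|Q_{ji}|\,|\delta_{ij}-Q_{ij}|=2Q_{jj}(1-Q_{jj}).
$$

Let $r_j^0$ and $D_j^0$ be the values of $r$ and $D_j$ when $\epsilon_j$ is set to zero. They are independent of $\epsilon_j$, and
$$
|r-r_j^0|\le|\epsilon_j|D_j^0+\tfrac32Q_{jj}\epsilon_j^2,\qquad D_j^0\le D_j+3Q_{jj}|\epsilon_j| .
$$
The Efron–Stein inequality and $\sum_jQ_{jj}^2\le q$ now give
$$
\operatorname{var}r\le\sum_jE(r-r_j^0)^2\le C\big(q+E\|N\|^2+E\|Qu\|^2\big).
$$
Here $E\|N\|^2=qE\epsilon_1^2$. The vector $u$ is within distance $\|N\|$ of $(a_i\psi'(\epsilon_i))_i$. The latter has independent coordinates with variances at most one, so its projection has expected squared norm at most $q+n\{E\psi'(\epsilon_1)\}^2$. ∎

**Proof of Theorem 2.** Since $\mathbf 1\in V$, we may assume $E\epsilon=0$. The preliminary residuals then satisfy $\|\hat\epsilon-\epsilon\|^2=O_p(k)$.

The projection $Q_t$ onto $V_X+\Pi_tV_X$ has rank at most $Ck$ and commutes with $\Pi_t$. Also $\xi_t=(I-Q_t)\epsilon$. Apply Lemma 4 to each column of $(b-\Pi_tb)/(2J)$, and average over $t$ by Minkowski's inequality. With $a^i=b^i-n^{-1}\sum_{i'}b^{i'}$, we obtain
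$$
E\Big\|T(\psi)-\sum_ia^i\psi(\epsilon^i)\Big\|^2\le CJ^2\big[k+n\{E\psi'(\epsilon)\}^2\big]\tag{14}
$$
whenever $|\psi'|,|\psi''|\le1$. We have $\sum_ia^i=0$. Moreover, $\|a-W\|\le\|b-W\|=o(\sqrt n)$, because $\sum_iW^i=0$.

In particular, (14) gives $E\|T(\Psi_l)\|^2\le CJ^2n$. Now apply (14) to a multiple of $\psi_n-\mathrm{id}$, whose derivative has mean zero. This yields
$$
T(\psi_n-\mathrm{id})=\sum_ia^i\{\psi_n(\epsilon^i)-\epsilon^i\}+O_p(J^3\sqrt k).
$$
Since $W^\top Y=W^\top W\beta+W^\top\epsilon$ and $(W-a)^\top\epsilon=o_p(\sqrt n)$, condition (13) holds with $\check\beta=(W^\top W)^{-1}\{W^\top Y-T(\mathrm{id})\}$. Lemma 3 completes the proof. ∎

**Proof of Theorem 3.** For any $M$,
$$
\sum_i\|W^i\|^21(\|W^i\|>M)\le4\|W-U\|^2+4\sum_i\|U^i\|^21(\|U^i\|>M/2).\tag{15}
$$
By Proposition 1 and A3, this is $o_p(n)$ whenever $M\to\infty$, and (4) holds in probability. By passing to almost surely convergent subsequences, we may condition on a sequence of designs that satisfies (4).

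The vector $\Delta=(I-P)m$ has $\|\Delta\|\to0$, by Lemma 1(b) and (2). We have $\int\{\sqrt{g(x-t)}-\sqrt{g(x)}\}^2dx\le I_gt^2/4$. The total variation distance between the laws of $\epsilon+\Delta$ and $\epsilon$ is therefore at most $\sqrt{I_g}\|\Delta\|/2$. Hence there is a vector $\epsilon_*$ with i.i.d. coordinates of density $g$ that equals $\epsilon+\Delta$ with probability tending to one. On that event $Y=X\beta+Pm+\epsilon_*$. Theorem 2 thus gives (5) with $\epsilon_*$ in place of $\epsilon$.

Next we show that $\sum_iW^i\{\psi_0(\epsilon_*^i)-\psi_0(\epsilon^i)\}=o_p(\sqrt n)$. For a Lipschitz function $\psi$ in place of $\psi_0$, the difference is $O(\|W\|\|\Delta\|)$ on the coupling event. Replacing $\psi_0$ by $\psi$ in either sum produces an error with second moment at most $\|W\|^2E(\psi-\psi_0)^2(\epsilon)$, because $\sum_iW^i=0$. The claim follows since Lipschitz functions are dense in $L_2(g)$.

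Finally, Proposition 1 and $E\psi_0(\epsilon)=0$ allow us to replace $W$ by $U$. This proves (6), and A3 supplies Lindeberg's condition. The last assertion follows from (4) and Lemma 3. ∎

### A.4. Proof of Theorem 4

We need the following representation of the robust fits.

**Lemma 5.** *Let $L$ be a subspace of $\mathbb R^n$, and let $B:L\to\mathbb R^{n'}$ be linear, with $n'\le n$. Suppose that, for all $v\in L$,*
$$
\|v\|^2/4\le\|Bv\|^2\le2\|v\|^2,\qquad\max_j(Bv)_j^2\le\kappa\|v\|^2,
$$
*where $\kappa\log n\to0$. Let the $u_j$ be i.i.d. with a fixed even, positive, continuous density, and let $\hat N$ minimize $\sum_jH(u_j-(Bv)_j)$ over $L$. Then there are a standard Gaussian vector $G$, which is a function of $u$, and an odd $C$-Lipschitz map $F:\mathbb R^{n'}\to L$, such that $\Pr\{\hat N=F(G)\}\to1$.*

*Proof.* Let $G_j$ be the normal quantile transform of $u_j$. Then $x_j=[u_j]_3$ is an odd $C$-Lipschitz function of $G_j$, because the density is bounded below on $[-3,3]$. Define
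$$
\chi(x,y)=\big[x-[y]_1\big]_2-(y-[y]_1).
$$
This function is jointly odd, 1-Lipschitz in $x$ and non-increasing in $y$. It equals $x-y$ when $|x|\le1$. Also $\chi(x_j,y)=H'(u_j-y)$ when $|y|\le1$.

Put $c=\Pr(|u_1|\le1)/8$. Let $\mathcal A$ be the symmetric set of those $x$ for which
$$
\sum_j1(|x_j|\le1)(Bv)_j^2\ge c\|v\|^2\qquad\text{for all }v\in L .
$$
We apply the matrix Chernoff inequality [21]. Consider a sum of independent non-negative definite $q\times q$ matrices of operator norm at most $\kappa$, and let $\lambda$ be the smallest eigenvalue of its mean. The smallest eigenvalue of the sum is then below $\lambda/2$ with probability at most $qe^{-\lambda/(8\kappa)}$. It follows that $\Pr(x\in\mathcal A)\to1$.

For $x\in\mathcal A$, the map $v\mapsto-B^\top\chi(x,Bv)$, with $\chi$ applied coordinatewise, is the gradient of a $c$-strongly convex function. It therefore has a unique zero $v(x)$, which is odd in $x$. For $x,x'\in\mathcal A$, strong convexity gives
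$$
c\|v(x)-v(x')\|\le\big\|B^\top\{\chi(x,Bv(x'))-\chi(x',Bv(x'))\}\big\|\le\sqrt2\|x-x'\| .
$$
Extend $v(\cdot)$ to all $x$ by Kirszbraun's theorem, take the odd part, and compose with $G\mapsto x$. This defines $F$.

Each $(BF(G))_j$ is an odd $C\sqrt\kappa$-Lipschitz function of $G$. Gaussian concentration shows that $\max_j|(BF(G))_j|<1$ with probability at least $1-2ne^{-1/(C\kappa)}$, which tends to one. When this holds and $x\in\mathcal A$, the Huber criterion has gradient $-B^\top\chi(x,Bv)$ near $F(G)$. Thus $F(G)$ is a strict local minimizer, and by convexity it is the unique minimizer. ∎

**Proof of Theorem 4.** *Step 1: properties of the design.* Let $Q$ be the projection onto $L$. Let $\bar b_\ell$ be the mean of the $b^i$ over $S_\ell$, and put $a_\ell^i=(b^i-\bar b_\ell)1(i\in S_\ell)$.

By Proposition 1, (15) and $EU=0$, we have $\|a_\ell-W1_{S_\ell}\|=o_p(\sqrt n)$. By (12), the projection of $W1_{S_\ell}$ onto $V$ is $o_p(\sqrt n)$. Its projection onto the columns of $W$ is $W/3+o_p(\sqrt n)$, by the law of large numbers. Hence
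$$
\|Q(W/3-a_\ell)\|=o_p(\sqrt n),\qquad\|a_1+a_2+a_3-W\|=o_p(\sqrt n).\tag{16}
$$

Let $Bv$ list the differences $v^i-v^{i'}$ over the retained pairs of one fold. We check that, with probability tending to one, $B$ satisfies the conditions of Lemma 5 with $\kappa=Ck/n$. The bound $\|Bv\|^2\le2\|v\|^2$ is clear.

Decompose $v\in L$ orthogonally as $v_0+W\gamma$, where $v_0\in V$ is centered, and represent $v_0$ by $f$ as in (11). Then (9) and (4) give
$$
(v^i)^2\le C\|v\|^2(k+\|W^i\|^2)/n .\tag{17}
$$
This is the required bound for each retained pair.

For the lower bound, first average over all $n/6$ pairs of the fold. Apply Oliveira's inequality to $(e_{Z^i}-e_{Z^{i'}})/\sqrt2$, and use (10) and its polarized form. This shows that the average of $\{f(Z^i)-f(Z^{i'})\}^2$ is $(2+o_p(1))\|v_0\|^2/n$, uniformly in $v_0$.

Each coordinate of $(U^i-U^{i'})(e_{Z^i}-e_{Z^{i'}})$ has mean zero, so its average has norm $O_p(\sqrt{k/n})$. The average of $(U^i-U^{i'})(U^i-U^{i'})^\top$ tends to $2\Sigma$ in probability. Replacing $U$ by $W$ through Proposition 1, we obtain
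$$
\sum_{\text{pairs}}(v^i-v^{i'})^2=(1/3+o_p(1))\|v\|^2
$$
uniformly on $L$. By (17), the pairs that are not retained contribute at most
$$
C\|v\|^2n^{-1}\sum_i\|W^i\|^21(\|W^i\|^2>k).
$$
This is $o_p(1)\|v\|^2$ by (15), since (2) forces $k\to\infty$. The lower bound follows.

*Step 2: reduction to a linear model.* Condition on the design and couple the errors as in the proof of Theorem 3. It then suffices to prove (5) and the consistency of $\hat I_g$ when (4) and the conclusions of Step 1 hold deterministically and
$$
Y=v+c\mathbf 1+\epsilon,\qquad v\in L,\qquad W^\top v=W^\top W\beta .
$$
The fits $\hat v_\ell$ do not depend on $c$. A shift of the argument acts on $\Psi$ by an orthogonal matrix, so $\hat\psi$ shifts together with the residuals. Hence neither (7) nor $\hat I_g$ depends on $c$, and we take $c=0$.

The variables $\epsilon^i-\epsilon^{i'}+\nu^{ii'}$ have an even, positive, continuous density. By Lemma 5, we may replace $\hat v_\ell-v$ by $N_\ell=F_\ell(G_\ell)$. Each $N_\ell$ depends only on the errors and the added noise in its own fold. The Gaussian Poincaré inequality gives
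$$
E(w^\top N_\ell)^2\le C\|Qw\|^2\quad(w\in\mathbb R^n),\qquad E\|N_\ell\|^2\le Ck.\tag{18}
$$
In particular, the preliminary residuals meet the condition of Lemma 3.

*Step 3: expansion of $T_\ell$.* Let $|\psi|,|\psi'|,|\psi''|\le1$, and consider one coordinate of the weights. Write $N'=N_{\ell+1}$ and $N''=N_{\ell+2}$, and put
$$
x_{ii'}=(N'_i+N'_{i'})/2,\qquad y_{ii'}=(N''_i-N''_{i'})/2 .
$$
Then
$$
T_\ell(\psi)=\sum_ia_\ell^i\psi(\epsilon^i)-E\psi'(\epsilon)\,a_\ell^\top N''+r,\tag{19}
$$
where
$$
r=\frac3n\sum_{i,i'\in S_\ell}(b^i-b^{i'})\{\psi(\epsilon^i-x_{ii'}-y_{ii'})-\psi(\epsilon^i)+y_{ii'}E\psi'(\epsilon)\}.
$$
Given $N'$ and $N''$, this is a sum over $i$ of independent variables. Its conditional variance is at most $CJ^2(\|N'\|^2+\|N''\|^2)$. With $\bar\psi(t)=E\psi(\epsilon+t)$, its conditional mean is
$$
\bar r(N',N'')=\frac3n\sum_{i,i'\in S_\ell}(b^i-b^{i'})\{\bar\psi(-x_{ii'}-y_{ii'})-\bar\psi(0)+y_{ii'}\bar\psi'(0)\}.
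$$

Interchanging $i$ and $i'$ shows that $\bar r(N',-N'')=-\bar r(N',N'')$. Since $N''$ is symmetric and independent of $N'$, we get $E(\bar r|N')=0$.

The derivative of the last expression in braces with respect to $y_{ii'}$ is at most $|x_{ii'}+y_{ii'}|$ in absolute value. Therefore
$$
\|\nabla_{N''}\bar r\|^2\le CJ^2(\|N'\|^2+\|N''\|^2).
$$
The Gaussian Poincaré inequality in $G_{\ell+2}$, together with (18), gives $E\bar r^2\le CJ^2k$. Thus $Er^2\le CJ^2k$.

*Step 4: conclusion.* Put $T=\sum_\ell T_\ell$, $a=\sum_\ell a_\ell$ and $\check\beta=(W^\top W)^{-1}W^\top\sum_\ell\hat v_\ell/3$. By (18) and (19), $E\|T(\Psi_l)\|^2\le CJ^2n$. Applying (19) to a multiple of $\psi_n$ and using $E\psi_n'(\epsilon)=1$, we find
$$
W^\top W(\check\beta-\beta)+T(\psi_n)=\sum_ia^i\psi_n(\epsilon^i)+\sum_\ell(W/3-a_\ell)^\top N_{\ell+2}+O_p(J^3\sqrt k).
$$
The middle term is $o_p(\sqrt n)$ by (16) and (18). Hence (13) holds, and Lemma 3 applies. ∎

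### A.5. Proof of Theorem 1

If $\rho_n\to0$, some $K$ satisfies (2), and Theorem 3 gives an efficient estimator. For the negative statements we compare two mixtures, in the spirit of [19]. We take $p=1$; for larger $p$, append independent standard normal covariates with zero coefficients.

Let $Z$ be uniform, and let $U$ and $\epsilon$ be standard normal, with all three independent. For $A\ge2$, put $K=\lceil An/d\rceil$ and
$$
\eta_\theta(z)=(dK)^{-1/2}\sum_{j=1}^d\sum_{l=1}^K\{\theta_{jl}\cos(2\pi lz_j)+\theta_{jl}'\sin(2\pi lz_j)\}.
$$
For $h\ge0$, consider the model
$$
X=\eta_\theta(Z)+U,\qquad\beta=h/\sqrt n,\qquad m=-2\beta\eta_\theta .
$$
It satisfies A1, A3, B1 and B2, with $I_g\Sigma=1$. Give the coefficients independent standard normal priors, and let $\mathbb P_h$ be the resulting law of the sample.

The event $\|\theta\|^2\le4dK$ has prior probability tending to one. On this event $|\eta_\theta|_s\le2(2K)^s$, and therefore
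$$
|\eta_\theta|_s\le C\sqrt nR\,(n^{-1/2}+A^s/\rho_n),\qquad |m|_s\le ChR\,(n^{-1/2}+A^s/\rho_n).\tag{20}
$$

Given the $Z^i$, the vector $(\eta_\theta(Z^i))_i$ is $N(0,G)$, where
$$
G_{ii'}=(dK)^{-1}\sum_{j,l}\cos\{2\pi l(Z_j^i-Z_j^{i'})\}.
$$
We have $G_{ii}=1$, and $EG_{ii'}^2=1/(2dK)$ for $i\ne i'$. Hence $E\|G-I\|^2\le n/(2A)$.

The law of the covariates does not depend on $h$, and given the $Z^i$ the vector $X$ is $N(0,I+G)$. Given all the covariates, $Y$ is normal with mean $\beta(I-G)(I+G)^{-1}X$ and covariance $I+4\beta^2G(I+G)^{-1}$. Using $x-\log(1+x)\le x^2/2$ for $x\ge0$, we obtain
$$
\mathrm{KL}(\mathbb P_h,\mathbb P_0)\le\frac{\beta^2}2E\operatorname{tr}\{(I-G)^2(I+G)^{-1}\}+4n\beta^4\le\frac{h^2}{4A}+\frac{4h^4}n.\tag{21}
$$

Suppose that $\rho_n$ stays bounded away from zero along a subsequence, and work along it. Take $A=2$ and a fixed $h\in(0,1]$ so small that (20) ensures A2 and A4. By (21) and Pinsker's inequality, the total variation distance between $\mathbb P_h$ and $\mathbb P_0$ is at most $h/4+o(1)$.

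Assume that $\tilde\beta$ is efficient along every admissible sequence. Its convergence in distribution is then uniform over $\|\theta\|^2\le4dK$, since one may choose a nearly worst $\theta$ for each $n$. Consequently,
$$
\mathbb P_h(\sqrt n\tilde\beta>h/2)-\mathbb P_0(\sqrt n\tilde\beta>h/2)\to\int_{-h/2}^{h/2}\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx>\frac h3 .
$$
This contradicts the total variation bound and proves part 1.

If $\rho_n\to\infty$, let $h=h_n\to\infty$ and $A=h^3$, with $h$ growing so slowly that $h^4/n\to0$ and $hA^s/\rho_n\to0$. Then (20) again ensures A2 and A4, while (21) tends to zero. An estimator that is $\sqrt n$-consistent along every admissible sequence would make the difference of probabilities in the last display tend to one. This is impossible, which proves part 2. ∎
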